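\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\setenumerate{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{A quantitative multiplicative ergodic theorem for the Tikhonov-Mann iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we study the Tikhonov-Mann iteration, with nondecreasing parameters $(\beta_n)$, for families of nonexpansive mappings that need not have a common fixed point or vary slowly. We compare runs that start from the anchor point at different times and end at the same time. We bound the fluctuations of their speed of escape in $W$-hyperbolic spaces, and those of their direction when the space is uniformly convex with a modulus independent of the radius. For stationary families with finite mean displacement $M_1$, this gives uniform quantitative versions of the theorems of Karlsson-Margulis and Oseledets. In separable CAT(0) spaces, the probability of $k$ fluctuations of size $\eps$ is at most $68M_1/(\eps\sqrt{k})$, and this order is optimal. Under a second moment condition we obtain an inequality with the best possible constant.
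\end{abstract}

\section{Introduction}

In \cite{Che23}, Cheval extends an algorithm of Bo\c{t} and Meier \cite{BotMei21} to families $(T_n)$ of nonexpansive self-mappings of a $W$-hyperbolic space $X$. The resulting Tikhonov-Mann iteration with anchor point $u$ is
\begin{align}
x_{n+1}=(1-\lambda_n)u_n+\lambda_nT_nu_n,\qquad u_n=(1-\beta_n)u+\beta_nx_n. \label{eq:tm}
\end{align}
Rates of asymptotic regularity are computed in \cite{Che23}, and rates of metastability in CAT(0) spaces in \cite{Che24}. Both papers assume that the mappings have a common fixed point and that $\sum_n d(T_{n+1}u_n,T_nu_n)<\infty$.

We ask what uniform quantitative information survives when both assumptions are removed. The iterates may then be unbounded, and the question becomes whether they escape with a definite speed and direction. Let $(\beta_n)$ be nondecreasing in $(0,1]$, and put $\tau_0=0$, $\tau_{n+1}=1+\beta_n\tau_n$. Fix a final time, and let $y_n$ be the point reached at that time by the iteration started from $u$ exactly $n$ steps earlier. If $(T_n)$ and $(\lambda_n)$ are constant, $(y_n)$ is simply \eqref{eq:tm} with $x_0=u$. For $n<m$, changes of speed, and of speed and direction together, are measured by
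\begin{align*}
\sigma(n,m)&=\abs{\frac{d(u,y_n)}{\tau_n}-\frac{d(u,y_m)}{\tau_m}},\\
\rho(n,m)&=\frac1{\tau_n}\,d\Big(y_n,\Big(1-\frac{\tau_n}{\tau_m}\Big)u+\frac{\tau_n}{\tau_m}y_m\Big).
\end{align*}

When $\beta_n=\lambda_n=1$ and the family is stationary with integrable displacement, these quantities are the subject of classical theorems. Kingman's theorem \cite{Kin68} gives $\sigma(n,m)\to0$ almost surely. Karlsson and Margulis \cite{KarMar99} proved that in complete uniformly convex Busemann spaces $(y_n)$ stays within distance $o(n)$ of a geodesic ray, which amounts to $\rho(n,m)\to0$. For translations of $\R$ this is Birkhoff's theorem. For isometries of the space of positive definite matrices it is, as Kaimanovich \cite{Kai89} observed, the multiplicative ergodic theorem of Oseledets \cite{Ose68}.

There is no uniform rate of convergence even in Birkhoff's theorem \cite{Kre85}, so one bounds the number of fluctuations instead. For Birkhoff averages this goes back to Bishop \cite{Bis66}, and bounds of optimal order are due to Bourgain \cite{Bou89} and to Jones, Kaufman, Rosenblatt and Wierdl \cite{JKRW98}. See \cite{AGT10,AviRut15} for the connection with proof mining. Hochman \cite{Hoc09} proved universal upcrossing inequalities for Kingman's theorem, which concern the speed only. We know of no earlier fluctuation bound, uniform over stationary families, for the ray approximation of Karlsson and Margulis or for the matrix limit of Oseledets.

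In this paper we prove such bounds, for every nondecreasing $(\beta_n)$. Let $X$ be separable, let $(T_n,\lambda_n)$ be stationary, and let $M_1,M_2$ be the first two moments of $\lambda_nd(u,T_nu)$. Write $J_\eps$ for the number of $\eps$-fluctuations and $V_\eps$ for the variation truncated at $\eps$ (see Section~\ref{sec:quant}). If $X$ is a CAT(0) space, Theorem~\ref{thm:stat} gives
\begin{align}
\PP\big(J_\eps(\rho)\ge k\big)\le\frac{68M_1}{\eps\sqrt k}\qquad\text{and}\qquad \EE\,V_\eps(\rho)\le\frac{M_2}{\eps}. \label{eq:intro}
\end{align}
The order of the first bound and the constant in the second are optimal already for $X=\R$. Thus products of matrices, in any dimension, obey the same bounds as sums of real numbers.

In an arbitrary $W$-hyperbolic space, \eqref{eq:intro} holds for $\sigma$ with an extra factor $9$. If $X$ is uniformly convex with a modulus independent of the radius, we obtain an explicit bound for $J_\eps(\rho)$ in which the space and the family enter only through the modulus and $M_1$. For normed spaces, uniform convexity is necessary for such a bound. If moreover $X$ is complete, $M_1<\infty$ and $\beta_n\to1$, it follows that $(y_n)$ tracks a geodesic ray, and we show that this ray does not depend on $(\beta_n)$. All the bounds come from deterministic inequalities valid for \emph{every} family of nonexpansive mappings (Theorem~\ref{thm:det}).

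The proof considers a path of least energy in a tube around $(y_n)$. The recursive inequality behind \cite[Lemma~3.2]{Che23} shows that one step of the iteration adds little energy and leaves room to pull the path tighter. The energy released in this way controls how much the path bends. The idea of telescoping an extremal quantity along the shift is Bishop's \cite{Bis66}. For truncated variation and its relation to uniform approximation, see \cite{LocMil13}.

\section{Preliminary notions}

\subsection{Quantitative notions}\label{sec:quant}

A \emph{chain} is a finite sequence of pairs of integers $(n_i,m_i)$ with $1\le n_1<m_1\le n_2<m_2\le\cdots$. Let $D(n,m)\ge0$ be defined for $n<m$ in an initial segment of $\N^*$, finite or not. For $\eps\geq0$, the \emph{number of $\eps$-fluctuations} $J_\eps(D)$ is the supremum of the lengths of the chains with $D(n_i,m_i)>\eps$ for all $i$. The \emph{truncated variation} is
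\begin{align*}
V_\eps(D)=\sup\sum_i\big(D(n_i,m_i)-\eps\big)^+,
\end{align*}
the supremum being over all chains. Clearly, for $\eps>0$,
\begin{align}
J_\eps(D)\le\frac2\eps V_{\eps/2}(D),\qquad\text{and}\qquad V_\eps(D)\le V_0(D')\ \text{ if }D\le D'+\eps. \label{eq:JV}
\end{align}

A \emph{clock} is a sequence of reals $0=t_0<t_1<\cdots$. For $1\le n<m$, put
\begin{align*}
h_{n,m}(k)=\min\{t_k/t_n,1\}-\min\{t_k/t_m,1\}\ge0.
\end{align*}
By telescoping, for every chain and every $k$,
\begin{align}
\sum_ih_{n_i,m_i}(k)\le1. \label{eq:overlap}
\end{align}
If $q_0=0,q_1,\dots,q_m$ are reals and $g_k=(q_k-q_{k-1})/(t_k-t_{k-1})$, summation by parts gives
\begin{align}
\frac{q_n}{t_n}-\frac{q_m}{t_m}=\sum_{0<k<m}h_{n,m}(k)\,(g_k-g_{k+1}). \label{eq:green}
\end{align}

\subsection{$W$-hyperbolic spaces}

A \emph{$W$-hyperbolic space} \cite{Koh05} is a metric space $(X,d)$ with an operation $W(x,y,\alpha)$, written $(1-\alpha)x+\alpha y$, such that, for all $x,y,z,w\in X$ and $\alpha,\alpha'\in[0,1]$,
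\begin{center}
\begin{tabular}{ll}
(W1)&$d(z,(1-\alpha)x+\alpha y)\le(1-\alpha)d(z,x)+\alpha d(z,y)$,\\[1mm]
(W2)&$d((1-\alpha)x+\alpha y,(1-\alpha')x+\alpha'y)=\abs{\alpha-\alpha'}d(x,y)$,\\[1mm]
(W3)&$(1-\alpha)x+\alpha y=\alpha y+(1-\alpha)x$,\\[1mm]
(W4)&$d((1-\alpha)x+\alpha z,(1-\alpha)y+\alpha w)\le(1-\alpha)d(x,y)+\alpha d(z,w)$.
\end{tabular}
\end{center}
Throughout, $X$ is such a space and $u\in X$ is fixed. We write $\alpha\cdot x=(1-\alpha)u+\alpha x$. By (W4) and (W2),
\begin{align}
d(\alpha\cdot x,\alpha'\cdot y)\le\alpha d(x,y)+\abs{\alpha-\alpha'}d(u,y). \label{eq:scale}
\end{align}

We call $X$ \emph{uniformly convex} with modulus $\eta:(0,2]\to(0,1]$ if
\begin{align*}
d(x,z)\le r,\ \ d(y,z)\le r,\ \ d(x,y)>\eps r\quad\Longrightarrow\quad d\big(\tfrac12x+\tfrac12y,z\big)\le(1-\eta(\eps))r.
\end{align*}
This is the notion of \cite{Leu07}, with the modulus required to be independent of $r$. In such a space geodesics are unique, so $W$ acts affinely on the points of any geodesic. CAT(0) spaces are uniformly convex \cite{Leu07}, and they satisfy (see \cite{BriHae99,BerNik08})
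\begin{gather}
d^2(z,(1-\alpha)x+\alpha y)\le(1-\alpha)d^2(z,x)+\alpha d^2(z,y)-\alpha(1-\alpha)d^2(x,y), \label{eq:CN}\\
d^2(x,w)+d^2(y,z)-d^2(x,z)-d^2(y,w)\le2d(x,y)d(z,w). \label{eq:CS}
\end{gather}

Let $\widehat X\supseteq X$ be the metric ultrapower of $X$ along a nonprincipal ultrafilter on $\N$. Its points are the bounded sequences in $X$, modulo distance zero, and $W$ is defined termwise. It is $W$-hyperbolic. It is CAT(0), or uniformly convex with modulus $\eta$, whenever $X$ is. We use it only to ensure that certain infima are attained.

A \emph{path} is a finite or infinite sequence $s=(s_0,s_1,\dots)$ of points with $s_0=u$. We put $\ell_k=d(s_{k-1},s_k)$ and $\Lambda_n=\sum_{k\le n}\ell_k$. Given a clock, we define
\begin{align*}
\sigma_s(n,m)=\abs{\frac{d(u,s_n)}{t_n}-\frac{d(u,s_m)}{t_m}},\qquad \rho_s(n,m)=\frac1{t_n}d\Big(s_n,\frac{t_n}{t_m}\cdot s_m\Big).
\end{align*}
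Note that $\sigma_s\le\rho_s$. By \eqref{eq:scale}, for two paths $x,s$,
\begin{align}
d(x_n,s_n)\le\delta t_n\text{ for all }n\quad\Longrightarrow\quad\sigma_x\le\sigma_s+2\delta\ \text{ and }\ \rho_x\le\rho_s+2\delta. \label{eq:stable}
\end{align}
If $X$ is uniformly convex, then $\alpha\cdot(\alpha'\cdot x)=(\alpha\alpha')\cdot x$, and hence
\begin{align}
d\Big(\frac r{t_n}\cdot s_n,\frac r{t_m}\cdot s_m\Big)\le r\rho_s(n,m)\qquad(0\le r\le t_n,\ n<m). \label{eq:ray}
\end{align}
Applying this to the pair $(m,l)$ with $r=t_n$ gives
\begin{align}
\rho_s(n,m)\le\rho_s(n,l)+\rho_s(m,l)\qquad(n<m<l). \label{eq:triangle}
\end{align}

\section{Main results}

Let $(T_j:X\to X)$ be any sequence of nonexpansive mappings and $(\lambda_j)$ any sequence in $[0,1]$. Put
\begin{align*}
S_jx=(1-\lambda_j)x+\lambda_jT_jx,\qquad f_j=d(u,S_ju)=\lambda_jd(u,T_ju).
\end{align*}
By (W4), $S_j$ is nonexpansive. Our only standing condition on the parameters is that \emph{$(\beta_n)$ is a nondecreasing sequence in $(0,1]$}. Define paths $x^j=(x^j_0,\dots,x^j_j)$ by
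\begin{align}
x^j_0=u,\qquad x^{j+1}_{n+1}=S_j(\beta_n\cdot x^j_n)\qquad(0\le n\le j). \label{eq:array}
\end{align}
Thus $x^j_n$ is the point reached at time $j$ by the iteration started at time $j-n$, and $(x^j_j)$ is \eqref{eq:tm} with $x_0=u$. The value of $\beta_0$ plays no role, so the choices $\beta_n=1-\frac1{n+1}$ and $\beta_n=1-\frac2{n+2}$ of \cite{Che23} are covered.

Let $\tau_0=0$, $\tau_{n+1}=1+\beta_n\tau_n$ and $\Delta_n=\tau_n-\tau_{n-1}$. Then $\Delta_1=1$ and
\begin{align}
\Delta_{n+1}=\beta_n\Delta_n+(\beta_n-\beta_{n-1})\sum_{k<n}\Delta_k\qquad(n\ge1). \label{eq:Delta}
\end{align}
Hence $(\tau_n)$ is a clock. We use it unless another one is specified. Given a convex nondecreasing $\psi:[0,\infty)\to[0,\infty)$, the \emph{energy} of a finite path is
\begin{align*}
E(s)=\sum_ke_k,\qquad\text{where }e_k=\Delta_k\,\psi(\ell_k/\Delta_k).
\end{align*}

The first lemma describes the effect of one step of the iteration on the energy.

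\begin{lemma}\label{lem:step}
Let $s=(s_0,\dots,s_N)$ be a path in $X$ and let $S:X\to X$ be nonexpansive. Define $s^+_0=u$ and $s^+_{n+1}=S(\beta_n\cdot s_n)$ for $0\le n\le N$. Then
\begin{align*}
E(s^+)\le\psi(d(u,Su))+\beta_NE(s).
\end{align*}
\end{lemma}
\begin{proof}
We have $e^+_1=\psi(d(u,Su))$. For $1\le n\le N$, \eqref{eq:scale} gives
\begin{align*}
\ell^+_{n+1}\le\beta_n\ell_n+(\beta_n-\beta_{n-1})\sum_{k<n}\ell_k.
\end{align*}
The coefficients are nonnegative and agree with those in \eqref{eq:Delta}. By Jensen's inequality,
\begin{align*}
e^+_{n+1}\le\beta_ne_n+(\beta_n-\beta_{n-1})\sum_{k<n}e_k=\beta_n\sum_{k\le n}e_k-\beta_{n-1}\sum_{k\le n-1}e_k.
\end{align*}
Sum over $n$.
\end{proof}

For $L\in(0,\infty]$, let $\psi_L(r)=r^2$ if $r\le L$, and $\psi_L(r)=2Lr-L^2$ otherwise. For finite $L$ we have $\psi_L(r)\le2Lr$. A path is \emph{$B$-tame} if $\Lambda_n\le B\tau_n$ for all $n$. For a vector $a$ with nonnegative entries, $\abs a$ denotes their sum.

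\begin{proposition}\label{prop:approx}
Let $\delta>0$, $L\in(0,\infty]$ and $\psi=\psi_L$. There are vectors $a^j\in[0,\infty)^j$, for $j\ge1$, such that
\begin{align}
\delta\sum_{j=1}^N\abs{a^j}\le\sum_{j<N}\psi_L(f_j)\qquad\text{for all }N, \label{eq:budget}
\end{align}
and such that for each $j$ some path $s=(s_0,\dots,s_j)$ in $\widehat X$ satisfies:
\begin{enumerate}
\item $d(s_n,x^j_n)\le\delta\tau_n$ for all $n$;
\item $E(s)\le E(s')+\sum_ka^j_kd(s_k,s'_k)$ for all paths $s'=(s'_0,\dots,s'_j)$ in $\widehat X$;
\item if $L<\infty$ and $x^j$ is $B$-tame, then $\sum_{k\le n}e_k\le2L(B+\delta)\tau_n$ for all $n$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $r\in[0,\infty)^j$, call a path $z=(z_0,\dots,z_j)$ in $X$ \emph{$r$-admissible} if $d(z_k,x^j_k)\le r_k$ for $1\le k\le j$. Let $F_j(r)$ be the infimum of $E$ over such paths, and let $F_0=0$. The function $F_j$ is finite, nonnegative and nonincreasing in each variable. Taking termwise convex combinations of paths and using (W1) and (W4), we see that it is convex.

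The point $r^j=(\delta\tau_1,\dots,\delta\tau_j)$ is interior to the domain, so $F_j$ has a subgradient $-a^j$ there. By monotonicity $a^j\ge0$, and
\begin{align}
F_j(r)\ge F_j(r^j)-\sum_ka^j_k(r_k-r^j_k)\qquad\text{for all }r\in[0,\infty)^j. \label{eq:subgr}
\end{align}

Let $z$ be $r^{j-1}$-admissible, and form $z^+$ as in Lemma~\ref{lem:step} with $S=S_{j-1}$. By \eqref{eq:array},
\begin{align*}
d(z^+_{n+1},x^j_{n+1})\le\beta_n\delta\tau_n=\delta\tau_{n+1}-\delta.
\end{align*}
So $z^+$ is admissible for $r=r^j-(\delta,\dots,\delta)$. Using \eqref{eq:subgr} and Lemma~\ref{lem:step}, and taking the infimum over $z$, we get
\begin{align*}
F_j(r^j)+\delta\abs{a^j}\le F_j(r)\le F_{j-1}(r^{j-1})+\psi_L(f_{j-1}).
\end{align*}
Summing over $j$ proves \eqref{eq:budget}.

A minimizing sequence for $F_j(r^j)$ defines a path $s$ in $\widehat X$ that satisfies (i) and $E(s)=F_j(r^j)$. If $z$ is $r^j$-admissible, then any path $z'$ in $X$ is admissible for $r_k=r^j_k+d(z_k,z'_k)$. Hence \eqref{eq:subgr} gives
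\begin{align*}
F_j(r^j)\le E(z')+\sum_ka^j_kd(z_k,z'_k),
\end{align*}
and passing to the ultralimit proves (ii).

Finally, if $z$ is $r^j$-admissible, so is $(x^j_0,\dots,x^j_{n-1},z_n,\dots,z_j)$. When $x^j$ is $B$-tame, the first $n$ steps of this path have total length at most $(B+\delta)\tau_n$. Therefore $F_j(r^j)\le2L(B+\delta)\tau_n+\sum_{k>n}e_k(z)$, and passing to the ultralimit proves (iii).
\end{proof}

The next three lemmas turn property (ii) into geometric information. They will be applied in $\widehat X$.

\begin{definition}
Let $a\in[0,\infty)^N$. A path $s=(s_0,\dots,s_N)$ is \emph{$a$-taut} for a clock $(t_n)$ if, for every path $s'=(s'_0,\dots,s'_N)$ with step lengths $\ell'_k$,
\begin{align*}
\sum_k\frac{\ell_k^2}{t_k-t_{k-1}}\le\sum_k\frac{(\ell'_k)^2}{t_k-t_{k-1}}+\sum_ka_kd(s_k,s'_k).
\end{align*}
Its \emph{speeds} are $v_k=\ell_k/(t_k-t_{k-1})$ and its \emph{mean speeds} are $\bar v_n=\Lambda_n/t_n$.
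\end{definition}

In Lemmas~\ref{lem:speed}--\ref{lem:uc}, $s$ is $a$-taut for $(t_n)$, and $\sigma_s,\rho_s$ refer to this clock.

\begin{lemma}\label{lem:speed}
In any $W$-hyperbolic space, the following hold:
\begin{enumerate}
\item $2\sum_kv_k(\ell_k-\ell'_k)\le\sum_ka_kd(s_k,s'_k)$ for every path $s'$;
\item $\abs{\bar v_n-\bar v_m}\le\frac12\sum_ka_kh_{n,m}(k)$ for $n<m$, and so $\sum_{k\geq2}\abs{\bar v_k-\bar v_{k-1}}\le\frac12\abs a$;
\item $V_0(\sigma_s)\le\frac92\abs a$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By (W4), the path $((1-\alpha)s_k+\alpha s'_k)_k$ has step lengths at most $\ell_k+\alpha(\ell'_k-\ell_k)$. Compare $s$ with it, divide by $\alpha$ and let $\alpha\to0$.

(ii) Let $0<k<N$. Replacing $s_k$ by $s_{k+1}$ in (i) gives $2(v_{k+1}-v_k)\ell_{k+1}\le a_k\ell_{k+1}$. Replacing it by $s_{k-1}$ gives $2(v_k-v_{k+1})\ell_k\le a_k\ell_k$. Hence $\abs{v_{k+1}-v_k}\le a_k/2$. Apply \eqref{eq:green} with $q_k=\Lambda_k$, and then \eqref{eq:overlap}.

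(iii) The sequence $G_n=\Lambda_n-d(u,s_n)$ is nondecreasing, with $G_0=G_1=0$. We claim that
\begin{align}
G_n\le\sum_{k<n}a_k\sqrt{t_kt_n}. \label{eq:deficit}
\end{align}
We may assume $\Lambda_n>0$. Put $Q=\sum_{k\le n}v_k\ell_k$. By the Cauchy-Schwarz inequality, $\Lambda_k\le\sqrt{t_kQ}$ for $k\le n$. Let $s'_k=(\Lambda_k/\Lambda_n)\cdot s_n$ for $k\le n$, and $s'_k=s_k$ for $k>n$. For $k\le n$ we have $\ell_k-\ell'_k=\ell_kG_n/\Lambda_n$ and $d(s_k,s'_k)\le2\Lambda_k$. Thus (i) gives $QG_n\le\Lambda_n\sum_{k<n}a_k\Lambda_k$, which proves \eqref{eq:deficit}.

Put $G(t)=\max\{G_n\mid t_n\le t\}$. The positive increments of $(G_n/t_n)$ add up to at most
\begin{align*}
\sum_n\frac{G_n-G_{n-1}}{t_n}=\int_0^\infty\frac{G(t)}{t^2}\,dt\le\sum_ka_k\sqrt{t_k}\int_{t_k}^\infty t^{-3/2}\,dt=2\abs a.
\end{align*}
This sequence is nonnegative and starts at $0$, so its total variation is at most $4\abs a$. Since $d(u,s_n)/t_n=\bar v_n-G_n/t_n$, the result follows from (ii).
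\end{proof}

\begin{lemma}\label{lem:cat}
In a CAT(0) space, $V_0(\rho_s)\le\frac12\abs a$.
\end{lemma}
\begin{proof}
Fix $m$. For $k\le m$, put $z_k=(t_k/t_m)\cdot s_m$ and $q_k=d(s_k,z_k)$, so that $q_0=q_m=0$. Let $0<k<m$. In the sums below, $i$ ranges over $\{k-1,k+1\}$ and $p_i=1/\abs{t_i-t_k}$.

Replace $s_k$ by $(1-\alpha)s_k+\alpha z_k$, use tautness and \eqref{eq:CN}, divide by $\alpha$ and let $\alpha\to0$. This gives
\begin{align*}
\sum_ip_i\big(d^2(s_i,z_k)-d^2(s_i,s_k)-q_k^2\big)\ge-a_kq_k.
\end{align*}
The point $z_k$ is the convex combination of the two points $z_i$ with weights proportional to $p_i$. So \eqref{eq:CN} also gives
\begin{align*}
\sum_ip_i\big(d^2(z_i,s_k)-d^2(z_i,z_k)-q_k^2\big)\ge0.
\end{align*}
Adding these and using \eqref{eq:CS}, we get $2q_k\sum_ip_i(q_i-q_k)\ge-a_kq_k$. Hence
\begin{align*}
\sum_ip_i(q_i-q_k)\ge-\frac{a_k}2,
\end{align*}
an inequality that is trivial when $q_k=0$. In the notation of \eqref{eq:green}, it says that $g_k-g_{k+1}\le a_k/2$. Therefore $\rho_s(n,m)=q_n/t_n\le\frac12\sum_ka_kh_{n,m}(k)$, and we conclude by \eqref{eq:overlap}.
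\end{proof}

\begin{lemma}\label{lem:uc}
Suppose that the space is uniformly convex with modulus $\eta$ and that $v_k\le L$ for all $k$, where $0<L<\infty$. Let $K\in\N^*$ and $\zeta=L/(2K)$. Then
\begin{align*}
J_{4\zeta}(\rho_s)\le K+\frac{10(K+1)L\abs a}{\zeta^2\,\eta(\zeta/L)}.
\end{align*}
\end{lemma}
\begin{proof}
Write $\eta_0=\eta(\zeta/L)$.

\textbf{Claim:} If $t_m\ge2t_n$ and $\rho_s(n,m)>2\zeta$, then $\sum_ka_kh_{n,m}(k)\ge\zeta^2\eta_0/(10L)$.

\textbf{Proof of claim:} Put $\varphi_k=\frac{t_m}{t_m-t_n}h_{n,m}(k)\le2h_{n,m}(k)$ and $\mu=\sum_ka_k\varphi_k$. Thus $\varphi_k=t_k/t_n$ for $k\le n$, and $\varphi_k=(t_m-t_k)/(t_m-t_n)$ for $n\le k\le m$. Let
\begin{align*}
p=\frac{\Lambda_n}{t_n},\qquad q=\frac{\Lambda_m-\Lambda_n}{t_m-t_n},\qquad v=\max\{p,q\}\le L.
\end{align*}
Since $p-q=\frac{t_m}{t_m-t_n}(\bar v_n-\bar v_m)$, Lemma~\ref{lem:speed}.(ii) gives $\abs{p-q}\le\mu/2$. Hence
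\begin{align}
p^2+q^2\ge2v^2-L\mu. \label{eq:uc1}
\end{align}

Let $\alpha=t_n/(t_m-t_n)\le1$ and $w=(1-\alpha)s_n+\alpha s_m$. Then $d(u,s_n)\le pt_n$ and $d(s_n,w)\le qt_n$. Define
\begin{align*}
s'_k=\frac{t_k}{t_n}\cdot w\quad(k\le n),\qquad s'_k=(1-\alpha)s_k+\alpha s_m\quad(n\le k\le m),
\end{align*}
and $s'_k=s_k$ for $k>m$. The distance $d(s_k,s'_k)$ is at most $3Lt_k$ in the first range and at most $\alpha L(t_m-t_k)$ in the second. So it is always at most $3Lt_n\varphi_k$. Moreover, $\ell'_k=(t_k-t_{k-1})d(u,w)/t_n$ for $k\le n$, and $\ell'_k\le(1-\alpha)\ell_k$ for $n<k\le m$. By the Cauchy-Schwarz inequality,
\begin{align*}
\sum_{k\le n}v_k(\ell_k-\ell'_k)\ge p^2t_n-p\,d(u,w),\qquad\sum_{n<k\le m}v_k(\ell_k-\ell'_k)\ge q^2t_n.
\end{align*}
Lemma~\ref{lem:speed}.(i) now yields
\begin{align}
p^2+q^2\le v\,\frac{d(u,w)}{t_n}+\frac32L\mu. \label{eq:uc2}
\end{align}

Put $z=\frac12\cdot w$ and $z'=(t_n/t_m)\cdot s_m$. The choice of $\alpha$ ensures that $z'=\frac12\cdot((1-\alpha)z'+\alpha s_m)$, so $d(z,z')\le\frac12d(s_n,z')$ by (W4). Consequently
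\begin{align*}
d(s_n,z)\ge\tfrac12d(s_n,z')>\zeta t_n\ge(\zeta/L)vt_n.
\end{align*}
Both $s_n$ and $z$ lie within $vt_n$ of $u$ and within $vt_n$ of $w$. In particular $v>\zeta/2$. By uniform convexity their midpoint lies within $(1-\eta_0)vt_n$ of $u$ and of $w$, so $d(u,w)\le2(1-\eta_0)vt_n$. With \eqref{eq:uc1} and \eqref{eq:uc2} this gives $2v^2\eta_0\le\frac52L\mu$. Hence $\mu\ge\zeta^2\eta_0/(5L)$. \hfill$\blacksquare$

\smallskip
Take a chain of $J$ pairs on which $\rho_s>4\zeta$. Since $\rho_s(n,m)\le2L(t_m-t_n)/t_n$, each of its pairs has $t_m\ge(1+1/K)t_n$. Form $\lfloor J/(K+1)\rfloor$ disjoint blocks of $K+1$ consecutive pairs. If $(n,m)$ is the first pair of a block and $l$ is the last index of that block, then $t_l\ge(1+1/K)^Kt_m\ge2t_m$. By \eqref{eq:triangle}, the claim applies to $(n,l)$ or to $(m,l)$. The pairs selected in this way form a chain, so \eqref{eq:overlap} gives $\lfloor J/(K+1)\rfloor\le10L\abs a/(\zeta^2\eta_0)$.
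\end{proof}

For $L=\infty$, the path in Proposition~\ref{prop:approx} is taut for $(\tau_n)$. For finite $L$ it becomes taut after a change of clock. This is what allows us to work with first moments.

\begin{lemma}\label{lem:clock}
Let $s$ and $a=a^j$ be given by Proposition~\ref{prop:approx} with $L<\infty$. Suppose that $x^j$ is $B$-tame and that $b=B+\delta\le L/8$. Define
\begin{align*}
\Delta'_k=\max\{\Delta_k,\ell_k/L\},\qquad t_n=\sum_{k\le n}\Delta'_k,\qquad\kappa_n=t_n/\tau_n.
\end{align*}
For $D\in\{\sigma,\rho\}$, let $D_s$ refer to $(\tau_n)$ and $D'_s$ to $(t_n)$. Then:
\begin{enumerate}
\item $s$ is $a$-taut for $(t_n)$, with speeds $v_k\le L$;
\item $D_s(n,m)\le\frac98D'_s(n,m)+b\abs{\kappa_n-\kappa_m}$;
\item $b\sum_{k\geq2}\abs{\kappa_k-\kappa_{k-1}}\le\frac13\abs a$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have
\begin{align*}
\Delta\,\psi_L(\ell/\Delta)=\min_{\Delta'\ge\Delta}\big(\ell^2/\Delta'+L^2(\Delta'-\Delta)\big),
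\end{align*}
with the minimum attained at $\Delta'=\max\{\Delta,\ell/L\}$. Hence every path $s'$ satisfies $E(s')\le\sum_k(\ell'_k)^2/\Delta'_k+L^2(t_j-\tau_j)$, with equality for $s'=s$. Apply Proposition~\ref{prop:approx}.(ii).

(ii) We have $e_k=\Delta'_kv_k^2+L^2(\Delta'_k-\Delta_k)$, and $v_k=L$ whenever $\Delta'_k>\Delta_k$. So $e_k\ge\Delta'_kv_k^2$ and $e_k\ge2L^2(\Delta'_k-\Delta_k)$. By Proposition~\ref{prop:approx}.(iii), $\sum_{k\le n}e_k\le L^2\tau_n/4$. It follows that
\begin{align}
\bar v_n\le L/2\qquad\text{and}\qquad1\le\kappa_n\le9/8. \label{eq:kappa}
\end{align}
For either choice of $D$, the triangle inequality and (W2) give
\begin{align*}
D_s(n,m)\le\kappa_nD'_s(n,m)+\frac{d(u,s_m)}{t_m}\abs{\kappa_n-\kappa_m}.
\end{align*}
It remains to note that $d(u,s_m)\le b\tau_m\le bt_m$.

(iii) Since $v_1=\bar v_1<L$, we have $\kappa_1=1$. So the total variation of $(\kappa_n)$ is at most twice the sum of its positive increments. Let $k\geq2$. If $\Delta'_k=\Delta_k$, then $\kappa_k\le\kappa_{k-1}$. Otherwise $v_k=L$, and \eqref{eq:kappa} gives
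\begin{align*}
\bar v_k-\bar v_{k-1}=\frac{\Delta'_k}{t_k}(L-\bar v_{k-1})\ge\frac L2\,\frac{\Delta'_k}{t_k},\qquad\kappa_k-\kappa_{k-1}\le\frac{\Delta'_k}{\tau_k}\le\frac98\,\frac{\Delta'_k}{t_k}.
\end{align*}
By Lemma~\ref{lem:speed}.(ii), the total variation is at most $9\abs a/(4L)$. Multiply by $b\le L/8$.
\end{proof}

\subsection{Fluctuation bounds for arbitrary families}

We treat the following two cases together:
\begin{center}
\begin{tabular}{ll}
(S)&$X$ is any $W$-hyperbolic space, $D=\sigma$ and $c=9$;\\[1mm]
(R)&$X$ is a CAT(0) space, $D=\rho$ and $c=1$.
\end{tabular}
\end{center}
By Lemmas~\ref{lem:speed} and~\ref{lem:cat}, in both cases an $a$-taut path in $\widehat X$ satisfies $V_0(D_s)\le c\abs a/2$ for its clock.

\begin{theorem}\label{thm:det}
Let $\eps>0$ and $N\in\N^*$. Denote by $I_B$ the set of those $j\in\{1,\dots,N\}$ for which $x^j$ is $B$-tame.
\begin{enumerate}
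\item In cases \textup{(S)} and \textup{(R)},
\begin{align*}
\sum_{j=1}^NV_\eps(D_{x^j})\le\frac c\eps\sum_{j<N}f_j^2.
\end{align*}
\item In cases \textup{(S)} and \textup{(R)}, for all $B\ge\eps/4$,
\begin{align*}
\sum_{j\in I_B}J_\eps(D_{x^j})\le\frac{256cB}{\eps^2}\sum_{j<N}f_j.
\end{align*}
\item If $X$ is uniformly convex with modulus $\eta$, $H\in\N^*$ and $B=H\eps$, then
\begin{align*}
\sum_{j\in I_B}\big(J_\eps(\rho_{x^j})-128H\big)^+\le\frac{2^{30}H^3}{\eps\,\eta(1/(256H))}\sum_{j<N}f_j.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Proposition~\ref{prop:approx} with $\delta=\eps/2$ and $L=\infty$. By \eqref{eq:stable} and \eqref{eq:JV}, $V_\eps(D_{x^j})\le V_0(D_s)\le c\abs{a^j}/2$. Now use \eqref{eq:budget}.

For (ii) and (iii), take $\delta=\eps/4$ and $L=16B$. Then Lemma~\ref{lem:clock} applies to every $j\in I_B$, and \eqref{eq:budget} gives
\begin{align}
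\sum_{j=1}^N\abs{a^j}\le\frac{128B}\eps\sum_{j<N}f_j. \label{eq:budget1}
\end{align}

(ii) For $j\in I_B$, Lemma~\ref{lem:clock} gives $V_0(D_s)\le(\frac9{16}c+\frac13)\abs{a^j}\le c\abs{a^j}$. By \eqref{eq:stable} and \eqref{eq:JV}, $J_\eps(D_{x^j})\le2c\abs{a^j}/\eps$. Now use \eqref{eq:budget1}.

(iii) Let $j\in I_B$ and take a chain on which $\rho_{x^j}>\eps$, hence $\rho_s>\eps/2$. By Lemma~\ref{lem:clock}.(iii), at most $2\abs{a^j}/\eps$ of its pairs have $b\abs{\kappa_n-\kappa_m}>\eps/5$. By Lemma~\ref{lem:clock}.(ii), the others have $\rho'_s>\eps/4$. Lemma~\ref{lem:uc} with $K=128H$, so that $\zeta=\eps/16$, yields
\begin{align*}
J_\eps(\rho_{x^j})-128H\le\frac{2\abs{a^j}}\eps+\frac{129\cdot40960\,H^2\abs{a^j}}{\eps\,\eta(1/(256H))}\le\frac{2^{23}H^2\abs{a^j}}{\eps\,\eta(1/(256H))}.
\end{align*}
Again use \eqref{eq:budget1}.
\end{proof}

\subsection{Fluctuation bounds for stationary families}

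Let $X$ be separable, and let $\theta$ be a measure-preserving transformation of a probability space $(\Omega,\PP)$. It need not be ergodic or invertible. Let $\lambda:\Omega\to[0,1]$ be measurable, and let $(T_\omega)$ be nonexpansive self-mappings of $X$ such that $\omega\mapsto T_\omega x$ is measurable for each $x$. Put
\begin{align*}
S_\omega x=(1-\lambda(\omega))x+\lambda(\omega)T_\omega x,\qquad f(\omega)=d(u,S_\omega u),
\end{align*}
and $M_1=\EE f$, $M_2=\EE f^2$. Define the random path $y$ by
\begin{align*}
y_0(\omega)=u,\qquad y_{n+1}(\omega)=S_\omega\big(\beta_n\cdot y_n(\theta\omega)\big).
\end{align*}
For $\beta_n=1$ this is $y_n(\omega)=S_\omega S_{\theta\omega}\cdots S_{\theta^{n-1}\omega}u$, as in \cite{KarMar99}. The order of composition matters. In the opposite order the direction does not converge even for the simple random walk on a free group of rank two.

\begin{theorem}\label{thm:stat}
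Let $\eps>0$ and $k,H\in\N^*$.
\begin{enumerate}
\item In cases \textup{(S)} and \textup{(R)},
\begin{align*}
\EE\,V_\eps(D_y)\le\frac{cM_2}\eps\qquad\text{and}\qquad\EE\,J_\eps(D_y)\le\frac{4cM_2}{\eps^2}.
\end{align*}
\item In cases \textup{(S)} and \textup{(R)},
\begin{align*}
\PP\big(J_\eps(D_y)\ge k\big)\le\frac{68cM_1}{\eps\sqrt k}.
\end{align*}
\item If $X$ is uniformly convex with modulus $\eta$, then
\begin{align*}
\PP\left(J_\eps(\rho_y)\ge\frac{2^{31}H^4}{\eta(1/(256H))}\right)\le\frac{2M_1}{H\eps}.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $N$ and $\omega$, and apply Theorem~\ref{thm:det} to $S_j=S_{\theta^{N-1-j}\omega}$, for $j<N$. Then $x^j_n=y_n(\theta^{N-j}\omega)$, so $x^j$ has the same law as $(y_0,\dots,y_j)$.

(i) Take expectations in Theorem~\ref{thm:det}.(i), divide by $N$ and let $N\to\infty$. By monotone convergence, $\EE\,V_\eps(D_{x^j})$ increases to $\EE\,V_\eps(D_y)$ as $j\to\infty$. This gives the first inequality, and the second follows by \eqref{eq:JV}.

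(ii) Lemma~\ref{lem:step} with $\psi(r)=r$ shows that the lengths of $y$ satisfy $\Lambda_{n+1}\le f+\beta_n\Lambda_n\circ\theta$. Hence
\begin{align*}
\Lambda_n\le\sum_{i<n}w_i\,f\circ\theta^i,\qquad\text{where }w_0=1\text{ and }w_i=\beta_{n-1}\cdots\beta_{n-i}.
\end{align*}
The weights are nonincreasing and add up to $\tau_n$. Summation by parts gives $\Lambda_n\le\tau_nf^*$, where $f^*=\sup_m\frac1m\sum_{i<m}f\circ\theta^i$. So $y$ is $B$-tame on $\Omega_B=\{f^*\le B\}$. By the maximal ergodic inequality \cite{Kre85}, $\PP(\Omega\setminus\Omega_B)\le M_1/B$.

Arguing as in (i), we deduce from Theorem~\ref{thm:det}.(ii) that
\begin{align}
\EE\big[J_\eps(D_y)1_{\Omega_B}\big]\le\frac{256cBM_1}{\eps^2}\qquad(B\ge\eps/4). \label{eq:good}
\end{align}
Therefore $\PP(J_\eps(D_y)\ge k)\le M_1/B+256cBM_1/(k\eps^2)$. Take $B=\eps\sqrt k/4$.

(iii) Let $B=H\eps$ and $R=2^{30}H^4/\eta(1/(256H))$, so that $R\ge128H$. In the same way, Theorem~\ref{thm:det}.(iii) gives
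\begin{align*}
\EE\big[(J_\eps(\rho_y)-128H)^+1_{\Omega_B}\big]\le RM_1/B.
\end{align*}
Hence $\PP(J_\eps(\rho_y)\ge2R)\le2M_1/B$.
\end{proof}

The bounds do not depend on $(\beta_n)$, and they depend on the family only through one moment of $f$. When $\Omega$ is a single point, they apply to the usual iteration of one mapping, with or without fixed points. They also yield rates of metastability and variational inequalities.

\begin{corollary}\label{cor:meta}
Assume that $M_1<\infty$.
\begin{enumerate}
\item Let $\eps,p>0$, and let $k\geq1$ be chosen by Theorem~\ref{thm:stat}.(ii), or by (iii) with $D=\rho$, so that $\PP(J_\eps(D_y)\ge k)\le p/2$. For all integers $1\le n_0<n_1<\cdots$ there is $i<\lceil2k/p\rceil$ such that
\begin{align*}
\PP\big(D_y(n,m)\le\eps\text{ whenever }n_i\le n<m\le n_{i+1}\big)\ge1-p.
\end{align*}
\item In cases \textup{(S)} and \textup{(R)}, for all $r>2$ and $\alpha>0$,
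\begin{align*}
\PP\Big(\sup\sum_iD_y(n_i,m_i)^r>\alpha^r\Big)\le\frac{130cr}{r-2}\,\frac{M_1}\alpha,
\end{align*}
the supremum being over all chains.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) On $\{J_\eps(D_y)<k\}$, the displayed event fails for fewer than $k$ values of $i$. So, for some $i<\lceil2k/p\rceil$, the probability that it fails and $J_\eps(D_y)<k$ is at most $p/2$.

(ii) Let $B=\alpha/2$. On $\Omega_B$ we have $D_y\le\alpha$, so the supremum is at most $\int_0^\alpha r\eps^{r-1}J_\eps(D_y)\,d\eps$. By \eqref{eq:good}, its integral over $\Omega_B$ is at most $128cr\alpha^{r-1}M_1/(r-2)$. Apply Markov's inequality and add $\PP(\Omega\setminus\Omega_B)\le2M_1/\alpha$.
\end{proof}

\subsection{Relation to the Mann iteration}

We now identify the limit. In the time scale $(\tau_n)$, the Tikhonov-Mann iteration follows the same ray as the Mann iteration, which is the case $\beta_n=1$. In that case the existence of the ray is the theorem of \cite{KarMar99}. By a \emph{ray} we mean a map $\gamma:[0,\infty)\to X$ with $\gamma(0)=u$ and $d(\gamma(r),\gamma(r'))=v\abs{r-r'}$ for some $v\ge0$.

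\begin{theorem}\label{thm:ray}
In the setting of Theorem~\ref{thm:stat}, assume that $X$ is complete and uniformly convex, that $M_1<\infty$ and that $\beta_n\to1$. Then, for almost every $\omega$, there is a ray $\gamma_\omega$ such that
\begin{align*}
\lim_{n\to\infty}\frac1{\tau_n}d\big(y_n(\omega),\gamma_\omega(\tau_n)\big)=0.
\end{align*}
The rays obtained from any two such sequences $(\beta_n)$ coincide almost surely.
\end{theorem}
\begin{proof}
The increasing sequence $(\tau_n)$ tends to infinity, since a finite limit $\tau$ would satisfy $\tau=1+\tau$. By Theorem~\ref{thm:stat}.(iii), almost surely $J_\eps(\rho_y)<\infty$ for all $\eps>0$. Hence $\sup_{m>n}\rho_y(n,m)\to0$. By \eqref{eq:ray}, the limit $\gamma(r)=\lim_n(r/\tau_n)\cdot y_n$ exists for all $r$. It is a ray by (W2), and $d(y_n,\gamma(\tau_n))\le\tau_n\sup_{m>n}\rho_y(n,m)$.

Let $\mathcal B$ be the set of nondecreasing sequences in $(0,1]$ with limit $1$. It is a $G_\delta$ subset of $[0,1]^{\N}$, hence a Baire space. Fix $r$, and let $\Phi(\beta)$ be the random point $\gamma(r)$ obtained from $\beta\in\mathcal B$. We give the set of random points the metric $\EE\min\{1,d\}$. Then $\Phi$ is the pointwise limit of the continuous maps $\beta\mapsto\min\{1,r/\tau_n\}\cdot y_n$. By Baire's theorem, it has a point of continuity.

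Let $y'_n,\tau'_n$ correspond to the shifted sequence $\beta'=(\beta_{n+1})_n$. By induction, $d(y_{n+1},y'_n)\le f\circ\theta^n$ and $0\le\tau_{n+1}-\tau'_n\le1$. By \eqref{eq:scale}, for large $n$,
\begin{align*}
d\Big(\frac r{\tau_{n+1}}\cdot y_{n+1},\frac r{\tau'_n}\cdot y'_n\Big)\le\frac r{\tau_{n+1}}\big(f\circ\theta^n+f^*\big).
\end{align*}
The right-hand side tends to $0$ in probability, so $\Phi(\beta')=\Phi(\beta)$.

Thus $\Phi$ is unchanged when finitely many initial terms are deleted or inserted within $\mathcal B$. Any finite nondecreasing sequence in $(0,1)$ can be continued by a tail of a given $\beta\in\mathcal B$. So every nonempty level set of $\Phi$ is dense. Since $\Phi$ has a point of continuity, it is constant. Apply this to all rational $r\geq0$.
\end{proof}

\subsection{Optimality of the bounds}

In this subsection $\beta_n=1$ and $\lambda=1$.

\begin{proposition}
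Already for translations of $\R$, the factor $k^{-1/2}$ in Theorem~\ref{thm:stat}.(ii) cannot be replaced by $o(k^{-1/2})$. In case \textup{(R)}, the constant $1$ in $\EE\,V_\eps(\rho_y)\le M_2/\eps$ cannot be lowered.
\end{proposition}
\begin{proof}
We use the familiar approximation of a reverse martingale by ergodic averages. For $K,Q\in\N^*$, let $\Omega=\Z/2^{KQ+1}\Z$ with the uniform measure, and $\theta\omega=\omega+1$. The functions $\xi_i(\omega)=(-1)^{\lfloor\omega/2^{iQ}\rfloor}$, for $1\le i\le K$, are independent symmetric signs. Take $u=0$ and $T_\omega x=x+\sum_i\xi_i(\omega)$. Then $M_2=K$ and $M_1\le\sqrt K$.

Let $n_0=1$ and $n_j=2^{jQ+1}$. On a window of length $n_j$, the $\xi_i$ with $i\le j$ have mean zero. The others are all constant on it, except with probability at most $2^{1-Q}$. So, outside a set of probability at most $K2^{1-Q}$,
\begin{align*}
\frac{y_{n_j}}{n_j}=\sum_{i>j}\xi_i\qquad(0\le j\le K).
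\end{align*}
There $J_{1/2}(\rho_y)\ge J_{1/2}(\sigma_y)\ge K$, which proves the first assertion.

Let $\eps\in\N^*$. Let $Y_0$ be uniform on $\{0,\dots,\eps\}$ and independent of the signs. Put $Y_i=Y_{i-1}+\xi_i$ if this lies in $\{0,\dots,\eps\}$. Otherwise put $Y_i=Y_{i-1}$ and call step $i$ \emph{blocked}. Each $Y_i$ is uniform, so the expected number of blocked steps is $K/(\eps+1)$.

Divide the sequence of blocked steps into maximal runs of equal sign. From the end of one run to the end of the next, the partial sums of $(\xi_i)$ move by $\eps$ plus the size of the latter run. From time $0$ to the end of the first run, they move by at least its size. Hence
\begin{align*}
\EE\,V_\eps(\rho_y)\ge\frac K{\eps+1}-\eps-K^22^{1-Q}.
\end{align*}
Multiply by $\eps/K$ and let $Q$, $K$ and $\eps$ tend to infinity, in this order.
\end{proof}

The next construction is adapted from Kohlberg and Neyman \cite{KohNey81}.

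\begin{proposition}
Let $X$ be a real normed space that is not uniformly convex, and let $u=0$. There is $\eps>0$ such that $J_\eps(\rho_y)$ is unbounded as $y_n=T^n0$ ranges over the orbits of nonexpansive mappings $T:X\to X$ with $\norm{T0}\le1$.
\end{proposition}
\begin{proof}
There is $\eps>0$ such that, for each $\zeta\in(0,1)$, some unit vectors $v,w$ satisfy $\norm{v-w}\ge4\eps$ and $\norm{v+w}\ge2-\zeta$. A norming functional $\varphi$ of $v+w$ has $\varphi(v),\varphi(w)\ge1-\zeta$. Let $g:\R\to X$ be the piecewise affine curve with $g(0)=0$ and with derivative $v$ on $\bigcup_{j\geq0}[4^{2j},4^{2j+1})$ and $w$ elsewhere.

The mapping $Tx=g(1+\varphi(x))$ is nonexpansive and $\norm{T0}\le1$. By induction, $T^n0=g(r_n)$ with $\max\{0,n-\zeta n^2\}\le r_n\le n$. Also $g(4^j)/4^j=w+\alpha_j(v-w)$, where $\alpha_j\ge3/4$ for odd $j$ and $\alpha_j\le1/4$ for even $j$. Therefore $\rho_y(4^j,4^{j+1})\ge2\eps-5\zeta4^j$. Let $\zeta\to0$.
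\end{proof}

\section{Fluctuation bounds for the theorems of Oseledets and Kingman}

Let $A:\Omega\to\mathrm{GL}_d(\R)$ be measurable, and put
\begin{align*}
A_n(\omega)=A(\theta^{n-1}\omega)\cdots A(\omega),\qquad H_n=\frac1{2n}\log(A_n^*A_n).
\end{align*}
Let $\norm{\cdot}$ be the Hilbert-Schmidt norm. If $\EE\norm{H_1}<\infty$, the theorem of Oseledets says that $(H_n)$ converges almost surely. The eigenvalues of the limit are the Lyapunov exponents, and its eigenspaces determine the Oseledets filtration.

\begin{corollary}
Let $D(n,m)=\norm{H_n-H_m}$. For every dimension $d$, every $\eps>0$ and every $k\in\N^*$,
\begin{align*}
\PP\big(J_\eps(D)\ge k\big)\le\frac{68\,\EE\norm{H_1}}{\eps\sqrt k}\qquad\text{and}\qquad\EE\,V_\eps(D)\le\frac{\EE\norm{H_1}^2}\eps.
\end{align*}
\end{corollary}
\begin{proof}
Let $X$ be the set of positive definite matrices, with the distance $d(P,Q)=\frac12\norm{\log(Q^{-1/2}PQ^{-1/2})}$, and let $u$ be the identity matrix. We use the following facts from \cite[Chapter~6]{Bha07}: $X$ is a CAT(0) space, $\alpha\cdot P=P^\alpha$, the mappings $T_\omega P=A(\omega)^*PA(\omega)$ are isometries, and $d(P,Q)\ge\frac12\norm{\log P-\log Q}$.

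With $\beta_n=1$ and $\lambda=1$, we have $y_n=A_n^*A_n=e^{2nH_n}$ and $f=\norm{H_1}$. Hence
\begin{align*}
\rho_y(n,m)=\frac1nd\big(e^{2nH_n},e^{2nH_m}\big)\ge\norm{H_n-H_m}.
\end{align*}
Apply Theorem~\ref{thm:stat} in case (R).
\end{proof}

Finally, for the speed of a composition of mappings no convexity is needed at all.

\begin{corollary}
Let $(Y,d)$ be a separable metric space and $u\in Y$. Let $(T_\omega)$ be nonexpansive self-mappings of $Y$ with $\omega\mapsto T_\omega x$ measurable for each $x$. Put $R_n(\omega)=d(u,T_\omega\cdots T_{\theta^{n-1}\omega}u)$ and $D(n,m)=\abs{R_n/n-R_m/m}$. Then, for all $\eps>0$ and $k\in\N^*$,
\begin{align*}
\PP\big(J_\eps(D)\ge k\big)\le\frac{612\,\EE R_1}{\eps\sqrt k}\qquad\text{and}\qquad\EE\,V_\eps(D)\le\frac{9\,\EE R_1^2}\eps.
\end{align*}
\end{corollary}
\begin{proof}
Embed $Y$ isometrically in $X=\ell^\infty$, and extend each $T_\omega$ to a nonexpansive self-mapping of $X$ by extending its $1$-Lipschitz coordinate functions. Take $\beta_n=1$ and $\lambda=1$. The proof of Theorem~\ref{thm:stat} applies Theorem~\ref{thm:det} for each fixed $\omega$, and needs measurability only for the points $y_n$, which lie in $Y$. So its conclusions hold in case (S).
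\end{proof}

\begin{thebibliography}{99}

\bibitem{AGT10} J.~Avigad, P.~Gerhardy and H.~Towsner. Local stability of ergodic averages. \emph{Trans. Amer. Math. Soc.}, 362:261--288, 2010.

\bibitem{AviRut15} J.~Avigad and J.~Rute. Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. \emph{Ergodic Theory Dynam. Systems}, 35:1009--1027, 2015.

\bibitem{BerNik08} I.~D. Berg and I.~G. Nikolaev. Quasilinearization and curvature of Aleksandrov spaces. \emph{Geom. Dedicata}, 133:195--218, 2008.

\bibitem{Bha07} R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.

\bibitem{Bis66} E.~Bishop. An upcrossing inequality with applications. \emph{Michigan Math. J.}, 13:1--13, 1966.

\bibitem{BotMei21} R.~I. Bo\c{t} and D.~Meier. A strongly convergent Krasnosel'ski\u{\i}-Mann-type algorithm for finding a common fixed point of a countably infinite family of nonexpansive operators in Hilbert spaces. \emph{J. Comput. Appl. Math.}, 395:113589, 2021.

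\bibitem{Bou89} J.~Bourgain. Pointwise ergodic theorems for arithmetic sets. \emph{Publ. Math. IH\'ES}, 69:5--45, 1989.

\bibitem{BriHae99} M.~Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.

\bibitem{Che23} H.~Cheval. Rates of asymptotic regularity of the Tikhonov-Mann iteration for families of mappings. arXiv:2304.11366, 2023.

\bibitem{Che24} H.~Cheval. Quantitative metastability of the Tikhonov-Mann iteration for countable families of mappings. arXiv:2406.03429, 2024.

\bibitem{Hoc09} M.~Hochman. Upcrossing inequalities for stationary sequences and applications. \emph{Ann. Probab.}, 37:2135--2149, 2009.

\bibitem{JKRW98} R.~L. Jones, R.~Kaufman, J.~M. Rosenblatt and M.~Wierdl. Oscillation in ergodic theory. \emph{Ergodic Theory Dynam. Systems}, 18:889--935, 1998.

\bibitem{Kai89} V.~A. Kaimanovich. Lyapunov exponents, symmetric spaces, and a multiplicative ergodic theorem for semisimple Lie groups. \emph{J. Soviet Math.}, 47:2387--2398, 1989.

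\bibitem{KarMar99} A.~Karlsson and G.~A. Margulis. A multiplicative ergodic theorem and nonpositively curved spaces. \emph{Comm. Math. Phys.}, 208:107--123, 1999.

\bibitem{Kin68} J.~F.~C. Kingman. The ergodic theory of subadditive stochastic processes. \emph{J. Roy. Statist. Soc. Ser. B}, 30:499--510, 1968.

\bibitem{KohNey81} E.~Kohlberg and A.~Neyman. Asymptotic behavior of nonexpansive mappings in normed linear spaces. \emph{Israel J. Math.}, 38:269--275, 1981.

\bibitem{Koh05} U.~Kohlenbach. Some logical metatheorems with applications in functional analysis. \emph{Trans. Amer. Math. Soc.}, 357:89--128, 2005.

\bibitem{Kre85} U.~Krengel. \emph{Ergodic Theorems}. De Gruyter, 1985.

\bibitem{Leu07} L.~Leu\c{s}tean. A quadratic rate of asymptotic regularity for CAT(0)-spaces. \emph{J. Math. Anal. Appl.}, 325:386--399, 2007.

\bibitem{LocMil13} R.~M. {\L}ochowski and P.~Mi{\l}o\'s. On truncated variation, upward truncated variation and downward truncated variation for diffusions. \emph{Stochastic Process. Appl.}, 123:446--474, 2013.

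\bibitem{Ose68} V.~I. Oseledets. A multiplicative ergodic theorem. Lyapunov characteristic numbers for dynamical systems. \emph{Trans. Moscow Math. Soc.}, 19:197--231, 1968.

\end{thebibliography}

\end{document}
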